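\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A short proof of the Martins--Torres conditions\\
for higher-order infinite horizon $q$-variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Martins and Torres on weakly maximal
paths of higher-order $q$-variational problems with a $C^1$ Lagrangian.
The Euler--Lagrange equation needs none of their three hypotheses.
The transversality conditions need only the first, a two-sided
differentiability assumption, imposed on the variations supported at one point.

\medskip
\noindent\emph{Keywords:} quantum calculus, weak maximality,
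Euler--Lagrange equation, transversality conditions, envelope theorem.

\smallskip
\noindent\emph{2010 MSC:} 39A13, 49K05.
\end{abstract}


\section{Introduction}

Transversality conditions take the place of terminal data in variational
problems with an unbounded horizon --- see
\cite{CN,Kamihigashi,MMT,OCN} and the works cited there.
Our subject is the form they take in quantum calculus.
Given $q>1$, put $\mathcal{Q}:=\{1,q,q^2,\ldots\}$ and $\sigma(t):=qt$,
and write $D_q$ for the Jackson difference operator.
For a fixed integer $r\ge1$ we abbreviate
\[
B_i[x]:=D_q^i[x\circ\sigma^{r-i}]\quad(0\le i\le r),
\qquad
\langle x\rangle(t):=\bigl(t,B_0[x](t),\ldots,B_r[x](t)\bigr).
\]
Martins and Torres \cite{MT} studied the problem
\begin{equation}
\label{problem}
\int_a^{+\infty}L\langle x\rangle(t)\,d_qt\longrightarrow\max,
\qquad D_q^i[x](a)=\alpha_i\quad(0\le i\le r-1),
\end{equation}
with data $a\in\mathcal{Q}$, $\alpha_i\in\mathbb{R}$, and
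$L(t,\cdot)\in C^1(\mathbb{R}^{r+1},\mathbb{R})$ for each $t\in\mathcal{Q}$.
Under three hypotheses on limits, they obtained an Euler--Lagrange equation
and $r$ transversality conditions \cite[Theorem~4]{MT}.
Their proof interchanges several limits and then applies a chain of
fundamental lemmas, two of them proved by induction on $r$.
The only other proof known to us, for time scales \cite{MT2},
has the same plan.

We interchange no limits and compute no boundary terms at infinity.
The point is that the first hypothesis alone makes the first variation
vanish on \emph{every finite horizon}. The partial derivatives
$\partial_2L,\ldots,\partial_{r+2}L$ must then vanish along the optimal path
from $t=q^ra$ on, and so does every term of the transversality conditions.
We have not found this observation in the literature.
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains
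two lemmas (\S\ref{sec:lemmas}), followed by the theorem and some comments
on its hypothesis (\S\ref{sec:theorem}).


\section{Preliminaries}
\label{sec:prelim}

The letters $s,t,\tau,T,T'$ denote points of
$[a,+\infty[\,:=\{a,qa,q^2a,\ldots\}$, and $f,g,x,\eta$ denote real
functions on this set. As in \cite{Kac},
\[
D_q[f](t):=\frac{f(qt)-f(t)}{(q-1)t},
\qquad
\int_a^Tf(t)\,d_qt:=\sum_{a\le t<T}(q-1)\,t\,f(t).
\]
We use three elementary facts. The first two follow by iterating the
definition of $D_q$, and the third is a telescoping sum.
\begin{enumerate}
\item[(P1)] $D_q^i[g](t)$ is a linear combination of
$g(t),g(qt),\ldots,g(q^it)$, in which $g(t)$ has the nonzero coefficient
$((1-q)t)^{-i}$. Thus $B_i[\eta](t)$ is a linear combination of
$\eta(q^{r-i}t),\ldots,\eta(q^rt)$ whose first coefficient is nonzero.

\item[(P2)] $D_q^i[g]\circ\sigma=q^{-i}D_q^i[g\circ\sigma]$.

\item[(P3)] If $g(a)=g(T)=0$, then
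$\int_a^Tf\,D_q[g]\,d_qt=-\int_a^TD_q[f]\,(g\circ\sigma)\,d_qt$.
\end{enumerate}

\begin{definition}
A path is \emph{admissible} if it satisfies the initial conditions in
\eqref{problem}. A \emph{variation} is a function $\eta$ with
$D_q^i[\eta](a)=0$ for $0\le i\le r-1$.
\end{definition}

Let $\delta_s$ be the function equal to $1$ at $s$ and to $0$ elsewhere.
By (P1), $\delta_s$ is a variation whenever $s\ge q^ra$.

\begin{definition}[cf.\ \cite{Brock,MT}]
An admissible path $x_*$ is \emph{weakly maximal} if every admissible $x$
satisfies
\[
\lim_{T\to+\infty}\ \inf_{T'\ge T}\int_a^{T'}
\bigl(L\langle x\rangle-L\langle x_*\rangle\bigr)\,d_qt\le0.
\]
\end{definition}

Given such a path, we write $f_i(t):=\partial_{i+2}L\langle x_*\rangle(t)$
for $0\le i\le r$, where $\partial_j$ is the partial derivative in the $j$th
argument. For a variation $\eta$ and $\varepsilon\in\mathbb{R}$, set
\[
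F_\eta(\varepsilon,T):=\int_a^T
\bigl(L\langle x_*+\varepsilon\eta\rangle-L\langle x_*\rangle\bigr)\,d_qt,
\qquad
V_\eta(\varepsilon,T):=\inf_{T'\ge T}F_\eta(\varepsilon,T').
\]
Since $F_\eta(\varepsilon,T)$ is a finite sum, the chain rule gives
\begin{equation}
\label{first}
I_\eta(T):=\lim_{\varepsilon\to0}\frac{F_\eta(\varepsilon,T)}{\varepsilon}
=\int_a^T\sum_{i=0}^rf_i\,B_i[\eta]\,d_qt.
\end{equation}


\section{Main results}
\label{sec:main}

\subsection{Fundamental lemmas}
\label{sec:lemmas}

The first lemma is the two-sided comparison familiar from the envelope
theorem, as in Milgrom and Segal \cite{MS}, with the horizon in the role of
the choice variable.

\begin{lemma}
\label{lem:envelope}
Let $x_*$ be weakly maximal, $\eta$ a variation, and $T>a$. If
$\ell:=\lim_{\varepsilon\to0}V_\eta(\varepsilon,T)/\varepsilon$ exists
in $[-\infty,+\infty]$, then $I_\eta(T)=0$.
\end{lemma}

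\begin{proof}
For every real $\varepsilon$,
\[
V_\eta(\varepsilon,T)\le F_\eta(\varepsilon,T)
\qquad\text{and}\qquad
V_\eta(\varepsilon,T)\le0.
\]
The second inequality holds because $V_\eta(\varepsilon,\cdot)$ is
nondecreasing and, by weak maximality, has a nonpositive limit.
Divide both inequalities by $\varepsilon$. Letting $\varepsilon\downarrow0$
gives $\ell\le I_\eta(T)$ and $\ell\le0$. Letting $\varepsilon\uparrow0$
gives $\ell\ge I_\eta(T)$ and $\ell\ge0$. Hence $I_\eta(T)=\ell=0$.
\end{proof}

The second lemma is the usual repeated summation by parts
(cf.\ \cite[Lemma~3]{MT}), in a case without boundary terms.
One-point variations are also standard; see, e.g., \cite[Lemma~1]{MMT}.

\begin{lemma}
\label{lem:parts}
Let $\eta=\delta_{q^r\tau}$ and $T>q^r\tau$. For any $f$ and $0\le i\le r$,
\[
\int_a^Tf\,B_i[\eta]\,d_qt
=(q-1)\,\tau\,(-1)^iq^{-i(i-1)/2}D_q^i[f](\tau).
\]
\end{lemma}

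\begin{proof}
For $i=0$ this is clear, since $B_0[\eta]=\delta_\tau$.
For $i\ge1$ put $g:=D_q^{i-1}[\eta\circ\sigma^{r-i}]$.
By (P1), $g(a)$ involves $\eta$ only at points $\le q^{r-1}a$, and $g(T)$
only at points $\ge T$, so $g(a)=g(T)=0$. Also $D_q[g]=B_i[\eta]$ and,
by (P2), $g\circ\sigma=q^{1-i}B_{i-1}[\eta]$. Therefore (P3) reads
\[
\int_a^Tf\,B_i[\eta]\,d_qt=-q^{1-i}\int_a^TD_q[f]\,B_{i-1}[\eta]\,d_qt,
\]
and $i$ such steps lead to the case $i=0$.
\end{proof}


\subsection{Euler--Lagrange equation and transversality conditions}
\label{sec:theorem}

\begin{theorem}
\label{thm:main}
Every weakly maximal path $x_*$ of \eqref{problem} satisfies
\begin{equation}
\label{EL}
\sum_{i=0}^r(-1)^iq^{-i(i-1)/2}D_q^i[f_i](t)=0
\qquad\text{for all }t\ge a.
\end{equation}
Assume in addition that
\begin{equation}
\label{H}
\lim_{\varepsilon\to0}\frac{V_{\delta_s}(\varepsilon,T)}{\varepsilon}
\quad\text{exists for all }s\ge q^ra\text{ and }T>a.
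\tag{H}
\end{equation}
Then $f_0(t)=\cdots=f_r(t)=0$ for all $t\ge q^ra$, and for $k=1,\ldots,r$,
\begin{equation}
\label{TC}
\lim_{T\to+\infty}\ \inf_{T'\ge T}
\left\{\left(f_{r-k+1}(T')
+\sum_{i=1}^{k-1}(-1)^i\,\Psi_i\,D_q^i[f_{r-k+1+i}](T')\right)
D_q^{r-k}[x_*\circ\sigma^{k-1}](T')\right\}=0,
\end{equation}
where $\Psi_i=\prod_{j=1}^iq^{-(r-k+j)}$.
\end{theorem}

\begin{proof}
Fix $\tau\ge a$, and take $\eta=\delta_{q^r\tau}$ and $T>q^r\tau$.
By (P1), every $B_i[\eta]$ vanishes from $T$ on, so
$V_\eta(\varepsilon,T)=F_\eta(\varepsilon,T)$.
The limit in Lemma~\ref{lem:envelope} thus exists by \eqref{first},
and $I_\eta(T)=0$. By Lemma~\ref{lem:parts}, this is \eqref{EL} at $\tau$,
multiplied by $(q-1)\tau$.

Now assume \eqref{H} and fix $t\ge q^ra$.
By Lemma~\ref{lem:envelope} and \eqref{first}, for every $s\ge q^ra$,
\begin{equation}
\label{point}
\sum_{i=0}^rf_i(t)\,B_i[\delta_s](t)
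=\frac{I_{\delta_s}(qt)-I_{\delta_s}(t)}{(q-1)t}=0.
\end{equation}
Suppose that $f_m(t)\ne0$ for some $m$. Take the largest such $m$ and put
$s=q^{r-m}t$. By (P1), $B_i[\delta_s](t)$ is zero for $i<m$ and nonzero for
$i=m$. The sum in \eqref{point} then has exactly one nonzero term,
a contradiction. So all the $f_i$ vanish from $q^ra$ on.
By (P1) their $q$-derivatives do too, and the expression in braces in
\eqref{TC} is zero for every $T'\ge q^ra$.
\end{proof}

The theorem of Martins and Torres is a special case.

\begin{corollary}[{\cite[Theorem~4]{MT}}]
\label{cor:MT}
Let $x_*$ be weakly maximal for \eqref{problem}, and put
$A_\eta(\varepsilon,T'):=F_\eta(\varepsilon,T')/\varepsilon$
for $\varepsilon\in\mathbb{R}\setminus\{0\}$.
Assume that, for each variation $\eta$:
\begin{enumerate}
\item $V_\eta(\varepsilon,T)/\varepsilon$ has a limit as $\varepsilon\to0$,
for every $T>a$;
\item $V_\eta(\varepsilon,T)/\varepsilon$ converges as $T\to+\infty$,
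uniformly in $\varepsilon$;
\item for every $T>a$, some sequence $A_\eta(\varepsilon,T'_n)$ converges to
$\inf_{T'\ge T}A_\eta(\varepsilon,T')$, uniformly in $\varepsilon$.
\end{enumerate}
Then \eqref{EL} holds, and so does \eqref{TC} for $k=1,\ldots,r$.
\end{corollary}

\begin{proof}
Hypothesis 1 for the variations $\delta_s$ is \eqref{H}.
\end{proof}

The proof is complete. The remarks below concern the hypotheses and are not
used in it.

\begin{remark}
In \cite{MT} the statement introduces an unspecified variation $\eta$, and
the proof uses the hypotheses for all $\eta$. Corollary~\ref{cor:MT} makes
this quantifier explicit. One variation would not suffice: $\eta=0$ always
satisfies hypotheses 1--3, whereas \eqref{TC} can fail.
To see this, we change a sign in \cite[Example~2]{MMT} and take $r=1$,
$\alpha_0=1$, $L(t,u,v)=v-(u-1)^2$ and $x_*\equiv1$.
For an admissible path $x=1+y$ and $T>a$,
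\[
\int_a^T\bigl(L\langle x\rangle-L\langle x_*\rangle\bigr)\,d_qt
\le y(T)-\frac{q-1}{q}\,T\,y(T)^2\le\frac{q}{4(q-1)T}.
\]
So $x_*$ is weakly maximal, but $f_1x_*\equiv1$.
\end{remark}

\begin{remark}
Condition \eqref{H} is strictly weaker than hypothesis 1.
For $r=1$, $L(t,u,v)=-v^2$ and $x_*\equiv\alpha_0$, one has
$V_\eta(\varepsilon,T)=-\varepsilon^2\int_a^{+\infty}D_q[\eta]^2\,d_qt$
for $\varepsilon\neq0$. Hence \eqref{H} holds, while hypothesis 1 fails for
$\eta(t)=t-a$. Both conditions are nevertheless very restrictive, as the
vanishing of the $f_i$ shows. Both also involve two-sided limits.
Lemma~\ref{lem:envelope} does not apply under one-sided assumptions, such as
those that lead to the transversality inequalities of \cite{CN}.
\end{remark}

\begin{remark}
The vanishing of the $f_i$ is not an accident of the wording of hypothesis 1.
The proof in \cite{MT} passes through the identity
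\begin{equation}
\label{liminf}
\liminf_{T\to+\infty}I_\eta(T)=0\qquad\text{for every variation }\eta,
\end{equation}
and this identity already forces all the $f_i$ to vanish for large $t$.
Indeed, by (P1), $I_{\delta_s}(T)$ is zero for $T\le q^{-r}s$ and constant
for $T>s$, and by \eqref{liminf} the constant is zero.
Suppose that $(f_0(t),\ldots,f_r(t))\ne0$ for infinitely many $t$.
The choice of $s$ made after \eqref{point} then gives arbitrarily large $s$
with $I_{\delta_s}\not\equiv0$. Pick such points $s_n$ with
$s_{n+1}\ge q^rs_n$, and pick $T_n$ with $c_n:=I_{\delta_{s_n}}(T_n)\ne0$.
The functions $I_{\delta_{s_n}}$ have disjoint supports, so the variation
$\eta=-\sum_n\delta_{s_n}/c_n$ satisfies $I_\eta(T_n)=-1$ for all $n$.
Since $T_n\to+\infty$, this contradicts \eqref{liminf}.
\end{remark}


\end{document}
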